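# How Long It Takes to Demodulate Equal-Mean Reactions in Diffusion-based Molecular Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A molecular transmitter can represent different symbols by different sets of chemical reactions. Chou derived the maximum a posteriori (MAP) demodulator for this scheme, and found that a simplified version of it struggles when two symbols have the same mean emission rate. This paper determines how well any demodulator can do in that case at large distance $r$. We consider one equiprobable binary symbol in an unbounded three-dimensional voxel medium without degradation. The two emission processes are distinct and stationary, are not affected by the emitted molecules, and satisfy a cumulant bound that holds for all irreducible finite-state transmitters. We prove that the observation time needed is of order $r^n$ for an explicit integer $n$, and we find the exact limiting symbol error rate on this time scale. Receptor saturation and rebinding are included. The possible values of $n$ are exactly $4,7,10,12,13,15,16$ and all integers from $18$ onwards. Chou's example has $n=4$, while telling an emission process from its time reversal requires $n\ge19$. No number of receptors in the receiver voxel can lower the exponent.

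## 1 Introduction

In diffusion-based molecular communication, information is carried by signalling molecules that wander from a transmitter to a receiver. Chou [1] proposed a model in which each symbol is a set of chemical reactions and the receiver observes the number of its bound receptors in continuous time. The MAP demodulator for this model requires the solution of a Bayesian filtering problem. Most experiments in [1] therefore use a simpler filter, which knows each symbol only through the mean number of molecules at the receiver.

One of these experiments [1, Section 5.5] compares a constantly active RNA with an RNA that switches on and off but has the same mean output. The simpler filter can hardly tell them apart. This leaves open whether the fault lies with the filter or with the channel. Reactions differ in burstiness, timing and ordering as well as in their means, and the MAP demodulator can exploit every such difference that reaches the receiver.

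We answer this question at large distance $r$, in an unbounded medium and for the stationary transmitters specified in Section 3. There are three contributions.

1. We prove a lower bound on the symbol error rate (SER) of every demodulator. If the observation time is $T\sim\tau r^n$, the limiting SER is at least $Q(\frac12\sqrt{\Gamma\tau})$. Here $Q$ is the standard Gaussian tail function, and $n$ and $\Gamma$ are explicit.
2. We construct a demodulator that attains this bound without Bayesian filtering, for any fixed number of receptors.
3. We determine all possible exponents $n$ and realise each with unimolecular reactions. For example, there are pairs of symbols that need time $r^{12}$ or $r^{13}$, but no pair has exponent $11$ or $14$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 derives the limiting SER, Section 5 studies its consequences, and Section 6 concludes. The lemmas are proved in the appendices.

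## 2 Related work

**Transmitters.** The modulation scheme of [1] is now called Reaction Shift Keying [2]. In molecular timing channels, e.g. [3], the transmitter controls the release times exactly. Here it chooses only their law.

**Receivers.** The MAP filter has been extended to general receiver circuits [2] and to spatially partitioned receivers [4], and it has been approximated by molecular circuits [5]. These papers derive demodulators and evaluate them. We know of no earlier result giving the best SER, or its scaling with distance, for equal-mean symbols.

The sensing literature studies how well receptors can estimate a mean concentration [6, 7, 8]. Our demodulator borrows from [6, 8] the idea of treating a run of rapid rebindings as one event.

**Models.** We use the voxel model of [1], and we describe emission by cumulant spectra in the manner of Brillinger [9]. It is classical that thinning and random displacement drive point processes towards a Poisson process [10, Chapter 11]. For integer-valued variables, Harremoës, Johnson and Kontoyiannis [11] obtain the rate of convergence under thinning from Poisson–Charlier expansions. This is the closest mathematical precedent that we know. We must compare two non-Poisson processes with each other, over times so long that both may be easy to tell from a Poisson process, and through non-linear receptors.

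**Others.** The principle that the first unmatched moment fixes the amount of data needed also appears in multi-reference alignment [12]. Exponentials of signed measures are a standard tool in compound Poisson approximation [13]. We also use the calculus of Poisson processes [14] and the perturbation argument of Holley and Stroock [15].

## 3 End-to-end communication model

### 3.1 Model assumptions

#### 3.1.1 Transmission medium

The voxels form the lattice $\mathbb Z^3$. Each free signalling molecule $\mathrm S$ jumps to each neighbouring voxel at rate $d>0$ and is never degraded. The receiver is at the origin and the transmitter is at $x=(r,0,0)$. The medium in [1] is a finite box; we remove the walls so that $r$ can grow. The medium is empty at time $0$.

#### 3.1.2 Transmitter

One equiprobable symbol $s\in\{0,1\}$ is sent. Molecules are emitted at the points in $[0,\infty)$ of a stationary point process $\Xi_s$, which may have multiple points. Emitted molecules do not influence later emission.

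For $u\in\mathbb R^k$, write $\operatorname{diam}u=\max u-\min u$. We call a stationary process $\Xi$ *regular* if there are constants $\alpha>0$, $C_0\ge1$ and symmetric signed measures $c_k$ on $\mathbb R^k$, invariant under a common shift of the coordinates, such that

$$\int_{0\le\min u<1}e^{\alpha\operatorname{diam}u}\,|c_k|(du)\le k!\,C_0^k\qquad(k\ge1),\tag{1}$$

$$\mathbf E\prod_{u\in\Xi}(1+v(u))=\exp\sum_{k\ge1}\frac1{k!}\int v(u_1)\cdots v(u_k)\,c_k(du)\tag{2}$$

for all compactly supported measurable $v$ with $-1/(2C_0)\le v\le0$. The $c_k$ are the factorial cumulant measures. They determine the law of $\Xi$, by analytic continuation of (2). We have $c_1(du)=\kappa\,du$, where $\kappa$ is the mean emission rate.

**Lemma 1.** *The following emission processes are regular in steady state.*

*(a) The output of an irreducible finite-state Markov process whose transitions, including self-transitions, each release a bounded number of molecules.*

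*(b) Any finite superposition of independent streams of the form* $\mathrm{RNA}\to\mathrm{RNA}+m\,\mathrm S+\mathrm G$, $\ \mathrm G\to m'\,\mathrm S$, *where the intermediate* $\mathrm G$ *stays in the transmitter voxel.*

The proof is in Appendix A. Throughout the paper, **$\Xi_0$ and $\Xi_1$ are regular, have different laws, have the same rate $\kappa>0$, and do not depend on $r$.**

#### 3.1.3 Receiver

There are $M\ge1$ receptors, initially unbound. Let $b(t)$ be the number of bound receptors and $n_R(t)$ the number of free molecules in the receiver voxel. Binding occurs at rate $\lambda n_R(M-b)$ and unbinding at rate $\mu b$, where $\lambda,\mu>0$. Unbinding returns the molecule to the voxel. A demodulator sees $b(t)$ for $0\le t\le T$.

### 3.2 The arrival process

An equivalent description is as follows. A free molecule in the receiver voxel makes *attempts* at rate $\lambda M$. Each attempt picks a receptor uniformly, and succeeds if that receptor is unbound. We call a molecule's first attempt its *arrival*.

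Molecules are independent until they arrive. Each arrives with some probability $h$, after a delay with conditional density $f$. Let $N$ be the point process of arrivals in $[0,T]$, and let $P_s$ be its law under Symbol $s$. Under both symbols, its intensity is

$$\rho(t)=\rho\int_0^tf,\qquad\text{where }\rho=\kappa h.$$

Given $N$, the law of $b$ does not depend on $s$. Every demodulator is therefore a randomised test based on $N$.

Let $g_0\approx0.2527$ be the expected total time spent at its starting voxel by a free molecule when $d=1$. Define

$$a_M=\frac{\lambda M}{4\pi(d+g_0\lambda M)},\qquad a_\infty=\frac1{4\pi g_0},\qquad \hat f(\omega)=\int e^{-\mathrm i\omega t}f(t)\,dt.$$

**Lemma 2.** *As $r\to\infty$, we have $rh\to a_M$ and $\hat f(\omega/r^2)\to e^{-\sqrt{\mathrm i\omega/d}}$. For each $A$ and all sufficiently large $r$,*

$$|\hat f(\omega/r^2)|\le C_A(1+|\omega|)^{-A},\qquad f(t)\le Cr^{-2}(1+t/r^2)^{-3/2}\quad(t\ge0).\tag{3}$$

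*The same holds with $a_\infty$ in place of $a_M$ if arrival is redefined as first entry into the receiver voxel.*

The proof is in Appendix B. The limit $e^{-\sqrt{\mathrm i\omega/d}}$ is the transform of a Lévy law, whose density is positive on $(0,\infty)$. Hence, for each $\varepsilon>0$, there are positive constants $c_\varepsilon,A_\varepsilon$ such that, for large $r$,

$$\rho(t)\ge c_\varepsilon\rho\quad(t\ge\varepsilon r^2),\qquad\rho(t)\ge(1-\varepsilon)\rho\quad(t\ge A_\varepsilon r^2).\tag{4}$$

## 4 The error rate of the MAP demodulator

### 4.1 The main result

Let $c_k^s$ be the cumulant measures of $\Xi_s$, and put $c_k^\Delta=c_k^1-c_k^0$. For $k\ge2$, define the difference of the cumulant spectra by

$$\hat C_k(\omega)=\int_{0\le\min u<1}e^{-\mathrm i\omega\cdot u}\,c_k^\Delta(du),\qquad\omega\in\mathcal H_k=\{\omega\in\mathbb R^k:\textstyle\sum_i\omega_i=0\}.$$

This function is symmetric, and by (1) it is bounded and real-analytic. It vanishes identically only if $c_k^\Delta=0$. Let $j_k$ be its order of vanishing at $0$, with $j_k=\infty$ if $\hat C_k\equiv0$. Let $p_k$ be its homogeneous Taylor term of degree $j_k$. Define

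$$n=\min_{k\ge2}\,(3k-2+4j_k),\tag{5}$$

$$\Gamma(a)=\sum_{k:\,3k-2+4j_k=n}\frac{(a/\kappa)^k}{k!}\int_{\mathcal H_k}|p_k(\omega)|^2\,e^{-\sum_i\sqrt{2|\omega_i|/d}}\,\frac{d\omega_2\cdots d\omega_k}{(2\pi)^{k-1}}.\tag{6}$$

Since the two laws differ, $4\le n<\infty$ and $0<\Gamma(a)<\infty$ for $a>0$.

**Theorem 1.** *Under the assumptions of Section 3.1, let $r\to\infty$ and $T/r^n\to\tau\in[0,\infty]$.*

*(a) For fixed $M,\lambda,\mu$, the SER of the MAP demodulator converges to*

$$Q\Big(\tfrac12\sqrt{\Gamma(a_M)\,\tau}\Big).$$

*(b) Even if $M,\lambda,\mu$ vary arbitrarily with $r$, every demodulator satisfies*

$$\liminf\mathrm{SER}\ge Q\Big(\tfrac12\sqrt{\Gamma(a_\infty)\,\tau}\Big).$$

The exponent (5) has a simple interpretation. The loss of molecules reduces the information in the $k$-th cumulant by a factor $r^{-k}$. Diffusion confines each of its $k-1$ free frequencies to a band of width $r^{-2}$. Within that band, $|\hat C_k|^2$ is of order $r^{-4j_k}$.

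The rest of this section proves the theorem. The optimal SER is at most $1/2$ and is non-increasing in $T$, so it suffices to treat $0<\tau<\infty$. Put $\sigma^2=\Gamma(a_M)\tau$.

We use a parameter $\varepsilon\in(0,1/2)$ and an interpolation variable $\theta\in[0,1]$. The symbol $o(1)$ refers to $r\to\infty$. We write $o_*(1)$ for a quantity that vanishes when we take $\limsup_{r\to\infty}$ and then let $\varepsilon\to0$. Both are uniform in $\theta$.

### 4.2 Interpolating between the two symbols

Consider finite signed measures on the finite point configurations in $[0,T]$. They form a commutative Banach algebra under the total variation norm $\|\cdot\|$, with multiplication given by superposition of configurations. The unit $\mathbf 1$ is the point mass at the empty configuration. Write $\Pi[m]$ for the Poisson law with intensity $m(t)$, and put

$$e_u=h\int_0^Tf(t-u)\,(\delta_{\{t\}}-\mathbf 1)\,dt.$$

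Then $\|e_u\|\le2h$, and $e_u=0$ for $u>T$. Given the emission times, $N$ has law $\prod_u(\mathbf 1+e_u)$. It follows that, for large $r$,

$$P_s=\Pi[\rho(\cdot)]\,\exp K_s([0,\infty)),\qquad K_s(U)=\sum_{k\ge2}\frac1{k!}\int_{\min u\in U}e_{u_1}\cdots e_{u_k}\,c_k^s(du).\tag{7}$$

Indeed, by (1) the series converges, and $\|K_s(U)\|\le Ch^2|U|$ for an interval $U$. For measurable $z:[0,T]\to[0,1]$, integration of $\prod_{t\in N}z(t)$ is a continuous homomorphism of the algebra. It sends $e_u$ to a number in $[-h,0]$, so by (2) it takes the same value on both sides of (7). These generating functionals determine a finite signed measure.

Let $K_\theta=(1-\theta)K_0+\theta K_1$ and $\rho_\varepsilon(t)=(1-\varepsilon)\rho(t)$. Define

$$L_\theta=\Pi[\rho_\varepsilon]\,R_\theta,\qquad R_\theta=\Pi[\varepsilon\rho(\cdot)]\,\exp K_\theta([\varepsilon r^2,\infty)).$$

Since $L_s=P_s\exp(-K_s([0,\varepsilon r^2)))$, we have

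$$\|L_s-P_s\|\le e^{C\varepsilon}-1=o_*(1),\qquad s=0,1.\tag{8}$$

The measure $R_\theta$ need not be positive. The key fact is that its small Poisson factor makes it almost positive, and almost a product of nearly Poisson pieces.

**Lemma 3.** *There are probability laws $\tilde R_\theta$ with $\|R_\theta-\tilde R_\theta\|=o(1)$ and the following structure. Each is the law of a superposition of finitely many independent processes $N_i$. The law of $N_i$ has a density within $1\pm r^{-3/4}$ with respect to $\Pi[m_i]$. The intensities $m_i$ do not depend on $\theta$, and $\sum_im_i(t)=\varepsilon\rho(t)$.*

The proof is in Appendix C. From now on, $\mathbf E_\theta$ refers to the receiver driven by the arrivals $N'+N''$, where $N'\sim\Pi[\rho_\varepsilon]$ and $N''\sim\tilde R_\theta$ are independent.

### 4.3 The rate of change of a test

We recall the multiple Wiener–Itô integral $I_k(g)$ of a bounded kernel $g$ with respect to a Poisson process of intensity $m$ [14, Chapter 12]. For each subset $J$ of the $k$ coordinates, sum $g$ over distinct points of the process in the coordinates of $J$, and integrate it against $m$ in the others. Adding these terms with signs $(-1)^{k-|J|}$ gives $I_k(g)$.

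These integrals have mean zero, and those of different orders are orthogonal. For symmetric $g$, we have $\mathbf EI_k(g)^2=k!\int g^2\,dm^{\otimes k}$.

The Mecke formula [14, Chapter 4] states that the expected sum of $G(t_1,\dots,t_l;N)$ over distinct points of a Poisson process $N$ equals $\int\mathbf E\,G(t_1,\dots,t_l;N+\sum_i\delta_{t_i})\,dm^{\otimes l}$. Expanding the product of the $e_{u_i}$ and applying this formula gives

$$\frac{d\,(e_{u_1}\cdots e_{u_k}\Pi[m])}{d\,\Pi[m]}=I_k\Big(\prod_{i=1}^k\frac{hf(t_i-u_i)}{m(t_i)}\Big),\tag{9}$$

whenever the ratios are bounded, with $0/0=0$.

Let $\chi\in[0,1]$ be any test, that is, the probability of deciding Symbol 1 given the arrivals. Put $\beta(\theta)=\int\chi\,dL_\theta$. We have

$$\partial_\theta L_\theta=(K_1-K_0)([\varepsilon r^2,\infty))\;\Pi[\rho_\varepsilon]\,R_\theta.$$

The terms with $k>n$ have total norm $O(Th^{n+1})=o(1)$. Apply (9) to the remaining terms, and define the following function of $N'$:

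$$\psi=\sum_{k=2}^n\frac{I_k(g_k)}{k!},\qquad g_k(t)=\int_{\min u\ge\varepsilon r^2}\prod_{i=1}^k\frac{hf(t_i-u_i)}{\rho_\varepsilon(t_i)}\,c_k^\Delta(du).$$

Appendix D shows that $\mathbf E\psi^2$ stays bounded. Lemma 3 therefore gives, uniformly over tests,

$$\beta(\theta)=\mathbf E_\theta\chi+o(1),\qquad\beta'(\theta)=\mathbf E_\theta[\psi\chi]+o(1).\tag{10}$$

We next approximate $\psi$ by a function of coarse counts. Cut $[0,T]$ into $V=\lfloor T/(\ell r^2)\rfloor$ *windows* of length $\ell r^2$, ignoring the remainder. Cut each window into $q$ equal *bins*. For a bin $B$, put

$$X_B=\frac{N'(B)-\mathbf EN'(B)}{\sqrt{\rho|B|}}.$$

Let $X_w\in\mathbb R^q$ collect these values for window $w$. Write $\mathcal W$ for the Wasserstein-1 distance, which is the $L^1$ distance between quantile functions.

**Lemma 4.** *We have $\mathcal W(\psi,\mathcal N(0,\sigma^2))=o_*(1)$. Moreover, for each $\eta>0$ there are $\ell$, $q$ and $F\in C_c^\infty(\mathbb R^q)$, independent of $r$ and $\varepsilon$, such that $Z'=V^{-1/2}\sum_wF(X_w)$ satisfies*

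$$\|Z'-\mathbf EZ'-\psi\|_{L^2}\le\eta+o_*(1).$$

The proof is in Appendix D.

### 4.4 A demodulator that attains the bound

The receiver does not see the arrivals. A molecule may be blocked by a bound receptor, or may bind many times. Call a binding at time $t$ *isolated* if there was no binding in $[t-\sqrt r,t)$. Isolated bindings can be read from the upward jumps of $b$.

Let $Y$ be the counting measure of the isolated bindings. Let $y_B$ be the mean of $Y(B)$ for a Poisson transmitter of rate $\kappa$. The demodulator computes

$$Y_B=\frac{Y(B)-y_B}{\sqrt{\rho|B|}},\qquad Z=V^{-1/2}\sum_wF(Y_w),\tag{11}$$

and compares $Z$ with a threshold. Here $Y_w$ collects the $Y_B$ of window $w$.

**Lemma 5.** *For fixed $\ell$, $q$ and $F\in C_c^\infty(\mathbb R^q)$, we have $\operatorname{Var}_\theta(Z-Z')=o_*(1)$.*

The proof is in Appendix E.

### 4.5 Proof of Theorem 1

By a diagonal argument, we can let $\eta$ and $\varepsilon$ tend to zero with $r$ so slowly that all the errors in (8), (10) and Lemmas 4 and 5 vanish. Then, uniformly in $\theta$,

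$$\mathcal W(\psi,\mathcal N(0,\sigma^2))\to0,\qquad\mathbf E_\theta(Z-\mathbf E_\theta Z-\psi)^2\to0.\tag{12}$$

Let $\Phi=1-Q$, and let $\mathcal J(p)=\Phi'(\Phi^{-1}(p))$, extended by zero outside $(0,1)$. Suppose that $\chi\in[0,1]$ has mean $p$. For any integrable $\xi$, the expectation $\mathbf E[\xi\chi]$ is at most the integral of the quantile function of $\xi$ over $[1-p,1]$. Equality holds if $\chi=1\{\xi>c\}$. For $\mathcal N(0,\sigma^2)$, that integral equals $\sigma\mathcal J(p)$.

**Lower bound.** Take any sequence of tests. By (10) and (12), the functions $\beta$ are uniformly Lipschitz and satisfy $\beta'\le\sigma\mathcal J(\beta)+o(1)$. By the Arzelà–Ascoli theorem, every subsequence has a uniformly convergent further subsequence. Its limit $\bar\beta:[0,1]\to[0,1]$ satisfies $\bar\beta'\le\sigma\mathcal J(\bar\beta)$ almost everywhere.

Thus $\Phi^{-1}(\bar\beta)$ has derivative at most $\sigma$ on every interval where $0<\bar\beta<1$. It follows that

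$$\bar\beta(1)-\bar\beta(0)\le\sup_z\,[\Phi(z+\sigma)-\Phi(z)]=1-2Q(\sigma/2).$$

By (8), the SER equals $\frac12(1-\beta(1)+\beta(0))+o(1)$. Its lower limit is therefore at least $Q(\sigma/2)$.

**Upper bound.** Decide Symbol 1 when $Z>\mathbf E_{1/2}Z$. By (10), (12) and the equality case above, $\beta'=\sigma\mathcal J(\beta)+o(1)$ and $\beta(1/2)\to1/2$. Every limit is therefore $\bar\beta(\theta)=\Phi(\sigma(\theta-\frac12))$, and the SER tends to $Q(\sigma/2)$. The MAP demodulator does at least as well. This proves (a).

**Part (b).** Redefine arrival as first entry into the receiver voxel. The law of these arrivals does not involve $M,\lambda,\mu$, and every demodulator is a randomised test based on them. The lower bound used no property of $h$ and $f$ beyond Lemma 2. It therefore holds with $a_\infty$ in place of $a_M$. ∎

## 5 Properties of the demodulation time

### 5.1 Which exponents occur

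**Theorem 2.** *As $(\Xi_0,\Xi_1)$ ranges over distinct regular pairs with equal positive rates, the set of values of $n$ is*

$$\{4,7,10,12,13,15,16\}\cup\{18,19,20,\dots\}.$$

*Each value is attained by transmitters of the form in Lemma 1(b).*

*Proof.* The polynomial $p_k$ is symmetric on $\mathcal H_k$. A symmetric linear form equals its average over permutations. That average is a multiple of $\sum_i\omega_i$, which is zero on $\mathcal H_k$. Hence $j_k\ne1$.

The quantity $3k-2+4j$ takes the values $4,7,10,\dots$ for $j=0$, and $12,15,18,\dots$ for $j=2$. For $j\ge3$ it is either $16$ or at least $19$. So $n$ lies in the stated set.

For the converse, consider the stream $\mathrm{RNA}\to\mathrm{RNA}+m\,\mathrm S+\mathrm G_l$, $\ \mathrm G_l\to\mathrm S$, where the second reaction has rate constant $1/l$. When the first reaction has unit rate, the logarithm of (2) is

$$\int\big[(1+v)^m(1+E_lv)-1\big]\,dt,\qquad E_lv(t)=\int_0^\infty v(t+y)\,\frac{e^{-y/l}}{l}\,dy.$$

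Fix integers $p\ge1$ and $j\ge0$. For $0\le m\le p$ and $1\le l\le j+1$, give this stream the weight

$$(-1)^{p-m}\binom pm\,(-1)^{l-1}\binom j{l-1}.$$

Symbol 1 runs the streams of positive weight and Symbol 0 runs those of negative weight. Each stream runs at a rate equal to the absolute value of its weight. By the binomial theorem, the two logarithms of (2) differ by

$$\int v^p\sum_{l=1}^{j+1}(-1)^{l-1}\binom j{l-1}(1+E_lv)\,dt.$$

If $j=0$ and $p\ge2$, the lowest-degree term is $\int v^p$. The rates agree and $n=3p-2$.

If $j\in\{2,4\}$, the expression is homogeneous of degree $k=p+1\ge2$. The rates agree, only the $k$-th cumulants differ, and

$$\hat C_k(\omega)=p!\sum_{i=1}^k\sum_{l=1}^{j+1}\frac{(-1)^{l-1}\binom j{l-1}}{1+\mathrm il\omega_i}=p!\,j!\sum_{i=1}^k(\mathrm i\omega_i)^j+O(|\omega|^{j+1}).$$

Since $j$ is even, the leading term does not vanish identically on $\mathcal H_k$. This gives $n=3k+6$ and $n=3k+14$ for every $k\ge2$. The three progressions cover the stated set. ∎

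### 5.2 Symbols with different burstiness

Let $\mathrm{Fano}_s$ be the limit, over long intervals, of the variance-to-mean ratio of the number of emitted molecules. Then $\hat C_2(0)=\kappa(\mathrm{Fano}_1-\mathrm{Fano}_0)$. So $n=4$ exactly when the Fano factors differ, and in that case (6) gives

$$\Gamma(a)=\frac{a^2d}{8\pi}\,(\mathrm{Fano}_1-\mathrm{Fano}_0)^2.$$

In the example of [1, Section 5.5], Symbol 0 is Poisson with rate $\kappa$. Symbol 1 emits at rate $2\kappa$ when its RNA is ON. If the RNA switches at rate $\nu$ in each direction, then $c_2^1$ has density $\kappa^2e^{-2\nu|u_1-u_2|}$, and the Fano factors differ by $\kappa/\nu$. As $r\to\infty$, the MAP demodulator has

$$\mathrm{SER}=Q\Big(\frac{a_M\kappa}{\nu r^2}\sqrt{\frac{dT}{32\pi}}\Big)+o(1).$$

These symbols can therefore be separated reliably, even by one receptor. The time needed is of order $r^4$, whereas the diffusion time is of order $r^2$. By Theorem 2, no fixed regular pair with equal rates has a smaller exponent.

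### 5.3 The direction of time

**Corollary 1.** *If $\Xi_1$ is the time reversal of a regular process $\Xi_0$ and their laws differ, then $n\ge19$. This value is attained.*

*Proof.* Reversal replaces $\omega$ by $-\omega$ in each cumulant spectrum, so every $\hat C_k$ is odd. Symmetry makes $\hat C_2$ even as well, so it vanishes. For $k\ge3$, a finite $j_k$ is odd and is not $1$. Hence $n\ge3\cdot3-2+4\cdot3=19$.

For equality, take the following reactions, all with unit rate constants:

$$\text{Symbol 1:}\quad\mathrm{RNA}\to\mathrm{RNA}+2\,\mathrm S+\mathrm G,\qquad\mathrm G\to\mathrm S;$$

$$\text{Symbol 0:}\quad\mathrm{RNA}\to\mathrm{RNA}+\mathrm S+\mathrm G,\qquad\mathrm G\to2\,\mathrm S.$$

The two emission processes are reversals of each other. Their logarithms in (2) differ by $\int[v^2E_1v-vE_1(v^2)]\,dt$. Only the third cumulants differ, and

$$\hat C_3(\omega)=-4\mathrm i\sum_{i=1}^3\frac{\omega_i}{1+\omega_i^2}=12\,\mathrm i\,\omega_1\omega_2\omega_3+O(|\omega|^5).\qquad∎$$

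### 5.4 Impact of the receptor parameters

The receptors enter Theorem 1(a) only through $a_M$. The unbinding rate $\mu$ does not appear, so blocking and rebinding cost nothing in the limit.

As $M\to\infty$, $a_M$ increases to $a_\infty$. The bound in Theorem 1(b) is therefore the best possible one that holds for all $M$, and it is positive for finite $\tau$. Chou observed an SER of roughly $1/M$ for unequal-mean symbols in a small box [1, Section 5.4]. That behaviour does not extend to the present regime. With the values $d=9\,\mathrm s^{-1}$ and $\lambda=0.135\,\mathrm s^{-1}$ used in [1], we have $a_M/a_\infty\approx M/(M+264)$.

## 6 Conclusions and future work

For two regular equal-mean transmitters in an unbounded three-dimensional voxel medium, we have found the large-distance SER of the MAP demodulator. The time needed is an integer power of the distance, and we have listed all the powers that occur. A statistic built from coarse counts of isolated bindings attains the limiting SER.

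The results are asymptotic and give no rate of convergence. They do not cover degradation, inter-symbol interference, or transmitters that react with their own signalling molecules. These are natural next cases.

## Appendix A: Proof of Lemma 1

For (b), a stream of unit rate is a Poisson cluster process. The logarithm of its generating functional is

$$\int\mathbf E\big[(1+v(t))^m(1+v(t+\zeta))^{m'}-1\big]\,dt,$$

where $\zeta$ is exponential. This is a polynomial in $v$, and (1) holds for small $\alpha$. The logarithms add under independent superposition.

For (a), let $A$ be the generator, $\pi$ the stationary row vector and $\mathbf e$ the all-ones column. Let $D_m$ be the rate matrix of the transitions that release $m\le m_*$ molecules. Put $D(t)=\sum_m((1+v(t))^m-1)D_m$.

Let $\mathbf p(t)$ be the row vector whose $i$-th entry is the expectation of $\prod_{u\in\Xi,\,u\le t}(1+v(u))$ on the event that the state at time $t$ is $i$. It solves $\mathbf p'=\mathbf p(A+D)$ and equals $\pi$ before the support of $v$.

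Put $\mathbf q=\mathbf p/(\mathbf p\mathbf e)$. The logarithm of the left side of (2) is $\int\mathbf qD\mathbf e\,dt$, and

$$\mathbf q(t)-\pi=\int_0^\infty\big[\mathbf qD-(\mathbf qD\mathbf e)\mathbf q\big](t-y)\,\big(e^{Ay}-\mathbf e\pi\big)\,dy.\tag{13}$$

We could subtract $\mathbf e\pi$ because the entries of the bracket sum to zero. By irreducibility, $\|e^{Ay}-\mathbf e\pi\|\le Ce^{-2\alpha y}$ for some $\alpha>0$.

Solve (13) recursively in powers of $v$. The term of degree $k$ has the form $\int\prod_iv(t-y_i)\,\nu_k(dy)$, for a vector measure $\nu_k$ on $[0,\infty)^k$. Give it the norm $\int e^{\alpha\max y}|\nu_k|(dy)$. This norm is submultiplicative under products, and the integration in (13) multiplies it by at most a constant.

The norms are thus dominated by the Taylor coefficients of the solution of

$$H=Cz(1+z)^{m_*}(1+H)^2,\qquad H(0)=0.$$

This solution is analytic near $z=0$, so the norms grow at most geometrically. For small $v$, the series converges and solves the differential equation for $\mathbf q$, so it equals $\mathbf q$ by uniqueness. Substitute it into $\int\mathbf qD\mathbf e\,dt$, and symmetrise the term of degree $k$ to obtain $c_k/k!$. Since $\operatorname{diam}y\le\max y$, both (1) and (2) follow for a large enough $C_0$. ∎

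## Appendix B: Proof of Lemma 2

By rescaling time, we may take $d=1$. Let $p_t$ be the transition kernel of a free molecule, and let $G_\omega(y)=\int_0^\infty e^{-\mathrm i\omega t}p_t(y)\,dt$. Decomposing a free trajectory at its first attempt, or at its first entry, gives respectively

$$h\hat f(\omega)=\frac{\lambda MG_\omega(x)}{1+\lambda MG_\omega(0)},\qquad h\hat f(\omega)=\frac{G_\omega(x)}{G_\omega(0)}.\tag{14}$$

**The denominators.** By Fourier inversion, $G_\omega(0)$ is an average of $1/(\mathrm i\omega+z)$ over $z\in[0,12]$. Hence $\operatorname{Re}G_\omega(0)\ge0$ and $|G_\omega(0)|\ge c/(1+|\omega|)$. Also, $G_\omega(0)\to g_0$ as $\omega\to0$.

**The numerator.** Take the Fourier transform in the two transverse coordinates and solve the remaining one-dimensional recurrence. This gives

$$G_{\omega/r^2}(x)=\int_{[-\pi,\pi]^2}\frac{e^{-r\zeta}}{2\sinh\zeta}\,\frac{dk}{(2\pi)^2},$$

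where $\operatorname{Re}\zeta\ge0$ and $2\cosh\zeta-2=z:=\mathrm i\omega/r^2+4-2\cos k_1-2\cos k_2$.

Since $\operatorname{Re}z\ge0$, we have

$$|2\sinh\zeta|=|z(z+4)|^{1/2}\ge2|z|^{1/2},\qquad\cosh\operatorname{Re}\zeta=\frac{|z|+|z+4|}4\ge1+\frac{|z|}4.$$

The second inequality gives $|e^{-r\zeta}|\le(1+\sqrt{|z|/2})^{-r}$.

Substitute $k=\xi/r$, so that $r^2|z|\ge c(|\omega|+|\xi|^2)$. For fixed $y\ge0$, the quantity $(1+y/r)^{-r}$ decreases in $r$. So, for $r\ge2A$, the integrand of $rG_{\omega/r^2}(x)$ in the variable $\xi$ is bounded by $C_A|\xi|^{-1}(1+|\omega|+|\xi|^2)^{-A}$. This gives decay faster than any fixed power of $|\omega|$, for large $r$. Dominated convergence gives

$$rG_{\omega/r^2}(x)\to\int_{\mathbb R^2}\frac{e^{-\sqrt{\mathrm i\omega+|\xi|^2}}}{2\sqrt{\mathrm i\omega+|\xi|^2}}\,\frac{d\xi}{(2\pi)^2}=\frac{e^{-\sqrt{\mathrm i\omega}}}{4\pi}.$$

Together with (14), this proves all the claims about $h$ and $\hat f$.

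**The density.** We use the standard bound $\sup_yp_t(y)\le C(1+t)^{-3/2}$. A path from $0$ to $y$ must cover distance at least $|y|/2$ in one half of its time. The fourth moment of the displacement is $O((1+t)^2)$. Hence, for $|y|\ge r-1$,

$$p_t(y)\le C(1+t)^{-3/2}\min\{1,(1+t)^2/r^4\}\le C(r^2+t)^{-3/2}.$$

For first attempts, $hf(t)\le\lambda Mp_t(x)$. For first entries, $hf(t)\le\sum_{|y|=1}p_t(x-y)$. Since $h$ is of order $1/r$, the second bound in (3) follows. ∎

## Appendix C: Proof of Lemma 3

Constants in this appendix may depend on $\varepsilon$. For $i\ge0$ with $t_i=\varepsilon r^2+ir<T$, put

$$m_i(t)=\frac{\varepsilon\rho(t)}{3r}\Big(1+\frac{t-t_i}{r^2}\Big)^{-3/2}1\{t_i\le t\le T\}.$$

Since $r^{-1}\sum_{l\ge0}(1+l/r)^{-3/2}\le3$, the remainder $m_{-1}=\varepsilon\rho(\cdot)-\sum_{i\ge0}m_i$ is non-negative. Thus

$$R_\theta=\Pi[m_{-1}]\prod_{i\ge0}\Big(\Pi[m_i]\exp K_\theta([t_i,t_i+r))\Big).\tag{15}$$

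Fix $i\ge0$. We have $\int m_i\le C$. By (3) and (4),

$$f(t-u)\le Cm_i(t)\qquad\text{for }t\in[0,T],\ u\in[t_i,t_i+2r].\tag{16}$$

**Truncation.** The measure $K=K_\theta([t_i,t_i+r))$ has norm $O(1/r)$. Form $K^\circ$ by deleting the terms with $k>n$ and the region $\operatorname{diam}u>r$. By (1), the deleted part has norm $O(rh^{n+1}+e^{-\alpha r})=O(r^{-n})$. Therefore

$$\Big\|\exp K-\sum_{l=0}^n\frac{(K^\circ)^l}{l!}\Big\|=O(r^{-n}).$$

**Positivity.** Write $|N|$ for the number of points in a configuration. By (9) and (16), when all $u_l\in[t_i,t_i+2r]$, the density of $e_{u_1}\cdots e_{u_k}\Pi[m_i]$ is at most $(Ch(1+|N|))^k$ in absolute value.

In $K^\circ$, the products of $k$ factors have total weight $O(r)$, and $2\le k\le n$. Since $rh^2=O(1/r)$, the truncated exponential times $\Pi[m_i]$ has a density $1+H$ with

$$|H|\le Cr^{-1}(1+|N|)^{n^2},\qquad\int H\,d\Pi[m_i]=0.$$

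Set $H$ to zero where $|N|>r^{1/(8n^2)}$, and then subtract its new mean. Under $\Pi[m_i]$, $|N|$ is Poisson with bounded mean. The change in $L^1$ is therefore smaller than any power of $1/r$. The modified function is $O(r^{-7/8})$ everywhere. For large $r$, we obtain a probability density within $1\pm r^{-3/4}$.

Each of the $O(r^{n-1})$ factors in (15) is thus within $O(r^{-n})$ of a probability law of the required form. Replacing all of them changes the product by at most $(1+Cr^{-n})^{Cr^{n-1}}-1=O(1/r)$. ∎

## Appendix D: Proof of Lemma 4

For a family $g=(g_k)_{2\le k\le n}$ of symmetric kernels, put

$$\|g\|_T^2=\sum_{k=2}^n\frac{\rho^k}{k!}\int_{[0,T]^k}g_k^2.$$

Since $\rho_\varepsilon\le\rho$, this bounds the second moment of $\sum_kI_k(g_k)/k!$.

**Step 1: stationary kernels.** Define

$$g_k^\infty(t)=\kappa^{-k}\int_{\mathbb R^k}\prod_if(t_i-u_i)\,c_k^\Delta(du),\qquad\gamma_{k,r}(t)=(T/r^2)^{1/2}(\rho r^2)^{k/2}g_k^\infty(r^2t).$$

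For a shift-invariant kernel, let $\|\gamma\|_\circ^2=\int\gamma(0,t_2,\dots,t_k)^2\,dt_2\cdots dt_k$. Then

$$\rho^k\int_{[0,T]^k}(g_k^\infty)^2=\frac{r^2}T\int_{[0,T/r^2]^k}\gamma_{k,r}^2\le\|\gamma_{k,r}\|_\circ^2.\tag{17}$$

With $\omega_1=-\omega_2-\dots-\omega_k$, the Fourier transform of $\gamma_{k,r}(0,\cdot)$ is

$$T^{1/2}(h/\kappa)^{k/2}\,r^{1-k}\,\hat C_k(\omega/r^2)\prod_{i=1}^k\hat f(\omega_i/r^2).$$

For finite $j_k$, we have $|\hat C_k(\omega)|\le C|\omega|^{j_k}$. The net power of $r$ in the last display is then $(n-3k+2-4j_k)/2\le0$. By Lemma 2, dominated convergence and Plancherel's theorem, $\gamma_{k,r}$ converges in $\|\cdot\|_\circ$ to a kernel $\gamma_k$. This kernel is zero unless $k$ attains the minimum in (5). Comparing with (6),

$$\sum_k\|\gamma_k\|_\circ^2/k!=\sigma^2.$$

**Step 2: the start of the symbol is negligible.** Let $g_k^{\rm e}$ be the contribution of $\{\min u<\varepsilon r^2\}$ to $g_k^\infty$. Write $u^-=\max(-u,0)$. By (3),

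$$\|f(\cdot-u)\|_{L^2[0,\infty)}\le Cr^{-1}(1+u^-/r^2)^{-1}.$$

Replacing each $u_i$ by $\min u$ in this bound costs a factor of at most $1+\operatorname{diam}u$. Minkowski's inequality and (1) then give

$$\|g_k^{\rm e}\|_{L^2([0,\infty)^k)}\le Cr^{-k}\int_{-\infty}^{\varepsilon r^2}(1+y^-/r^2)^{-k}\,dy\le Cr^{2-k}.$$

Hence $\|g^{\rm e}\|_T^2=O(\sum_kr^{4-3k})=o(1)$.

On $[\varepsilon r^2,T]^k$, we have $g_k=(g_k^\infty-g_k^{\rm e})\prod_i\rho/\rho_\varepsilon(t_i)$, and $g_k=0$ elsewhere. By (4), the product is bounded by a constant $C_\varepsilon$, and it equals $1+O(\varepsilon)$ when $\min t\ge A_\varepsilon r^2$. The restriction of $g^\infty$ to $\{\min t<A_\varepsilon r^2\}$ has squared norm $O(A_\varepsilon r^2/T)=o(1)$. Therefore

$$\|g-g^\infty\|_T=O(\varepsilon)+o(1).$$

In particular, $\mathbf E\psi^2$ is bounded.

**Step 3: windows and bins.** Restrict $\gamma_k$ to tuples that lie in a common interval $[w\ell,(w+1)\ell)$. The squared norm lost per unit time is

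$$\int\gamma_k(0,t)^2\min\{1,\operatorname{diam}(0,t)/\ell\}\,dt,$$

which tends to zero as $\ell\to\infty$. Next, approximate $\gamma_k$ in $L^2([0,\ell)^k)$ by a symmetric step function on $q$ equal bins. For large $q$, we can require it to vanish whenever two coordinates share a bin.

For distinct bins, $I_k(1_{B_1\times\dots\times B_k})$ is the product of the centred counts. By (17) and Step 2, we can therefore choose $\ell$, $q$ and a multilinear polynomial $F_0$ without constant term so that

$$\Big\|\psi-V^{-1/2}\sum_wF_0(X_w)\Big\|_{L^2}\le\frac\eta2+o_*(1),\qquad\Big|\,\|F_0(\xi)\|_{L^2}-\sigma\Big|\le\frac\eta2.$$

Here $\xi$ is a standard Gaussian vector in $\mathbb R^q$. The second bound uses the orthogonality of distinct multilinear monomials. These choices depend only on $\eta$ and the $\gamma_k$. Now choose $F\in C_c^\infty$ with $\|F(\xi)-F_0(\xi)\|_{L^2}\le\eta/2$.

The vectors $X_w$ are independent and have uniformly bounded moments of each order. Outside an initial set of $o(V)$ windows, they converge to $\sqrt{1-\varepsilon}\,\xi$ in law and in all moments, uniformly in $w$. Thus the variance of $V^{-1/2}\sum_w(F-F_0)(X_w)$ is at most $\eta^2/4+o_*(1)$. This proves the $L^2$ claim.

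Finally, the central limit theorem for bounded independent summands shows that $Z'-\mathbf EZ'$ tends to a centred normal law, with standard deviation within $\eta+o_*(1)$ of $\sigma$. The second moments are bounded, so the convergence also holds in $\mathcal W$. Hence $\mathcal W(\psi,\mathcal N(0,\sigma^2))\le2\eta+o_*(1)$. Since $\psi$ does not depend on $\eta$, the first claim follows. ∎

## Appendix E: Proof of Lemma 5

Constants here may depend on $\ell,q,F$, but not on $\varepsilon$, $\theta$ or $r$.

**Step 1: marks and clusters.** Give each arrival an independent *mark* with three parts:

- the times $0=s_1<\dots<s_J$ of the molecule's attempts, measured on a clock that stops while it is bound;
- the receptor picked at each attempt;
- an exponential holding time of rate $\mu$ for each attempt, used only if the attempt succeeds.

The marked arrivals determine $b$ and $Y$. The law of a mark does not depend on $r$. Since the walk is transient, $J$ is geometric. Let $H$ be the sum of the $J$ holding times. The *weight* $W=J(1+H)$ has finite moments of all orders.

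Define the *envelope* of an arrival at time $t$ as

$$\bigcup_{j\le J}\,[\,t+s_j,\ t+s_j+H+\sqrt r\,].$$

Whichever attempts succeed, the envelope contains all the molecule's attempts, all its bound periods, and the period of length $\sqrt r$ after each of its bindings.

Join two arrivals if their envelopes meet, and call the connected components *clusters*. The isolated bindings of a cluster are determined by that cluster alone. For two marks with weights $W$ and $W'$, the set of relative arrival times at which they are joined has measure at most $2\sqrt r\,WW'$.

**Step 2: the effect of one extra arrival.** Add an independently marked arrival at time $t$. Let $D_tY$ be the resulting change in $Y$, and let $\Lambda_t$ be the total number of attempts in the cluster of the new arrival. Then $\|D_tY\|\le2\Lambda_t$.

The arrivals are a superposition of independent pieces, each with density at most $2$ relative to a Poisson law. Their $m$-th factorial moment measure is therefore at most $(2\rho)^m$ times Lebesgue measure.

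Expand $\Lambda_t^4$ as a sum over four members of the cluster. These members are connected to the new arrival by a rooted tree in which every vertex has at most four children. There are at most $4^m$ rooted plane trees with $m$ edges, and at most $(m+1)^4$ ways to place the four members in one.

Integrate the arrival times from the leaves inwards. Each edge contributes at most $4\rho\sqrt r\,WW'$. Each weight occurs to a power of at most nine: five from edges and four from the expansion. Thus

$$\mathbf E_\theta\Lambda_t^4\le\sum_{m\ge0}4^m(m+1)^4(4\rho\sqrt r)^m(\mathbf EW^9)^{m+1}\le C\tag{18}$$

for large $r$, because $\rho\sqrt r\to0$.

The new arrival has a neighbour with probability $O(\rho\sqrt r)$. Also, $\mathbf P[s_J+H\ge\sqrt r]\to0$. Outside these two events, $D_tY=\delta_t$. By (18) and the Cauchy–Schwarz inequality, uniformly in $t$,

$$\mathbf E_\theta\|D_tY\|^2\le C,\qquad\mathbf E_\theta\big[(1+\|D_tY\|)^2;\,D_tY\ne\delta_t\big]=o(1).\tag{19}$$

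**Step 3: a variance inequality.** For a square-integrable function $G$ of a Poisson process with intensity measure $m$, the Poincaré inequality [14, Chapter 18] states that

$$\operatorname{Var}G\le\int\mathbf E(D_zG)^2\,m(dz),$$

where $D_zG$ is the change caused by adding the point $z$. We apply it to marked points.

Now change the law by a density with values in $[\frac12,\frac32]$. The variance grows by a factor of at most $\frac32$, and the right side shrinks by a factor of at most $2$. The inequality therefore persists with constant $3$; this is the argument of [15].

The variance of a function of independent pieces is at most the sum of its expected variances in each piece. Lemma 3 then gives

$$\operatorname{Var}_\theta G\le\rho\int_0^T\Big[\mathbf E_\theta(D'_tG)^2+3\varepsilon\,\mathbf E_\theta(D''_tG)^2\Big]dt.\tag{20}$$

Here $D'_t$ and $D''_t$ add an independently marked arrival to $N'$ and $N''$ respectively.

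**Step 4: $Y_w$ is close to $X_w$ on average.** Note that $\rho|B|$ is of order $r$ and $\rho T$ is of order $Vr$. Apply (20) to $Y_B-X_B$, sum over the bins and use (19). This gives

$$\sum_B\operatorname{Var}_\theta(Y_B-X_B)\le CV(\varepsilon+o(1)).$$

We next bound the means. If each $N_i$ had law $\Pi[m_i]$, the arrivals would be Poisson with intensity $\rho(t)$, and $Y(B)$ would have mean $y_B$. Change these laws to those of Lemma 3, one at a time. The bound (18) holds at every stage.

Let $Y^{(i)}$ be the measure $Y$ computed without $N_i$. It is independent of $N_i$, so its mean is unaffected by the $i$-th change. That change therefore moves the vector $(\mathbf EY(B))_B$ by at most

$$r^{-3/4}\,\mathbf E\|Y-Y^{(i)}\|\le Cr^{-3/4}\int m_i$$

in $\ell^1$ norm, where $N_i$ is Poisson in the expectation. For this inequality, insert the points of $N_i$ one by one. Each changes $Y$ by at most twice the number of attempts in its final cluster. Then apply the Mecke formula and (18).

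Summing over $i$ gives $\sum_B|\mathbf E_\theta Y_B|\le Cr^{-5/4}\rho T=O(Vr^{-1/4})$. Since $\mathbf EX_B=0$ and $\min\{1,(y+z)^2\}\le2y^2+2|z|$, we obtain

$$\frac1V\sum_w\mathbf E_\theta\min\{1,|Y_w-X_w|^2\}=o_*(1).\tag{21}$$

**Step 5: conclusion.** Apply (20) to $G=Z-Z'$. Because $F$ is Lipschitz, both $|D'_tG|$ and $|D''_tG|$ are at most $C(Vr)^{-1/2}(1+\|D_tY\|)$. By (19), the second term of (20) contributes $O(\varepsilon)$. The first term contributes $o(1)$ on the event $D_tY\ne\delta_t$.

Suppose that $D_tY=\delta_t$. If $t$ lies beyond the last window, then $D'_tG=0$. If $t$ lies in window $w$, then $X_w$ and $Y_w$ receive the same increment. Since $F$ has bounded first and second derivatives,

$$|D'_tG|\le C(Vr)^{-1/2}\min\{1,|Y_w-X_w|\}.$$

By (21), this contributes $o_*(1)$. ∎
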